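\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\title{The simplified Bartlett correction in meta-analysis via generalized linear mixed models: An elementary proof and a corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a meta-analysis of $K$ studies with $n$ subjects and exponential-family outcomes, Hanada and Sugimoto state that the likelihood ratio statistic with their simplified Bartlett correction satisfies $T_{SBC}=T_{BC}+O_p(n^{-1/2})=\chi^2_1+O_p(n^{-1/2}+K^{-2})$, where $T_{BC}$ carries the full correction. We prove the chi-squared approximation for $T_{SBC}$ from two elementary lemmas, without Edgeworth expansions, likelihood derivatives, or the theory of Bartlett corrections. The first lemma reduces the mixed model to ordinary linear regression. The second compares a transformed beta density with the chi-squared density. The complete statement cannot be proved, because its first equality is false, even for normal outcomes. Moreover, the $O_p(K^{-2})$ term is not a rate for coverage: the limiting coverage error has exact order $K^{-1}$. With $p$ regression coefficients, the divisor $1+(p+1/2)/K$ repairs both defects. It gives limiting coverage error $O(K^{-2})$ for every exponential family, and it restores the first equality under a tail condition met by normal, binomial, Poisson, and gamma models.
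\end{abstract}

\noindent\textbf{Keywords:} Bartlett correction, beta distribution, few studies, generalized linear mixed model, meta-analysis.

\section{Introduction}

Profile likelihood intervals tend to be too short in a meta-analysis of few studies. A classical remedy is to rescale the likelihood ratio statistic \citep{bartlett1937,lawley1956}, which in regular continuous models lowers the level error from $O(K^{-1})$ to $O(K^{-2})$ \citep{bnh1988}. \citet{noma2011} gave a closed-form divisor for the normal--normal model. \citet{hs2025} carried this divisor over to generalized linear mixed models (GLMMs), calling it the simplified Bartlett correction. Their Theorem~1 asserts that
\begin{align}
T_{SBC}&=T_{BC}+O_p(n^{-1/2}),\label{eq-claim1}\\
T_{SBC}&=\chi^2_1+O_p(n^{-1/2}+K^{-2}).\label{eq-claim2}
\end{align}

Their argument, the only one we know of, approximates each study's likelihood through an Edgeworth theorem and transfers the approximation to four derivatives. It then identifies the normal--normal Bartlett term with Noma's formula to obtain \eqref{eq-claim1}, and deduces \eqref{eq-claim2} from general Bartlett theory. The identification fails. \citet{michael2026} recently showed that Noma's formula omits a term, and observed that it tends to $1+2/K$, instead of the classical $1+3/(2K)$, as the within-study variances vanish. That note concerns the normal--normal model without covariates. It does not address \eqref{eq-claim1} or \eqref{eq-claim2} for GLMMs.

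We determine the status of both assertions by comparing the GLMM with the linear regression one would fit if the true study effects were observed. The likelihood ratio statistic of that regression has an explicit distribution. This gives a direct proof of \eqref{eq-claim2}, together with the limiting coverage error. We then disprove \eqref{eq-claim1} and prove a corrected version with the same rates.

The ingredients have clear precedents. The reduction is a crude form of Laplace's method. Finer large-cluster analyses of GLMMs, in which the number of clusters also diverges, are given by \citet{jwb2022} and \citet{gml2026}. The chi-squared approximation to the logarithm of a beta variable goes back to \citet{bartlett1938} and \citet{box1949}, and \citet{wallace1959} proved closely related bounds for Student's distribution. The Bartlett factor for normal regression is also classical; see \citet{cc1996} for a review of such factors. What keeps the present proof short is a single likelihood estimate that is uniform over the whole parameter space, so that no estimator has to be expanded.

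Section~\ref{sec-model} gives the model and the reduction. Section~\ref{sec-main} states the main results, Section~\ref{sec-num} evaluates them for five studies, and Section~\ref{sec-concl} concludes. All proofs are in the Appendix, where Sections~\ref{ap-1}--\ref{ap-3} contain the entire proof of \eqref{eq-claim2}.

\section{Random-effects meta-analysis with large studies}
\label{sec-model}

\subsection{Model and asymptotic regime}

The study effects are $\theta=X\beta+V$, where $V\sim N(0,\tau^2I_K)$ and $X$ is a $K\times p$ matrix of rank $p<K$. The true $\tau^2$ is positive. Given $\theta$, the outcomes $Y_{ki}$, $i=1,\dots,n_k$, are independent with densities
\[
\exp\left\{\frac{y\eta_k-b(\eta_k)}{a(\varphi_k)}+c(y,\varphi_k)\right\},\qquad \eta_k=\gamma(\theta_k),
\]
where $b''>0$ and $a(\varphi_k)>0$ is known. The theorem in \citep{hs2025} is stated for $\gamma(t)=t$. We allow any continuously differentiable map $\gamma$ from $\R$ into the interior of the natural parameter space with $\gamma'\ne0$. This also covers the gamma model with log link.

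Write $\mu_k=b'(\eta_k)$, $m_k=n_k/a(\varphi_k)$, and $\bar y_k$ for the study mean. Up to a factor free of the parameters, the likelihood for $\beta\in\R^p$ and $\tau^2\ge0$ is
\[
L(\beta,\tau^2)=E_\Theta\exp\sum_{k=1}^K m_k\{\bar y_k\gamma(\Theta_k)-b(\gamma(\Theta_k))\},
\qquad \Theta\sim N(X\beta,\tau^2I_K).
\]
At the true value $\beta_\ell^0$ of the coefficient of interest, the likelihood ratio statistic is
\[
T=2\log\sup L-2\log\sup_{\beta_\ell=\beta_\ell^0}L.
\]
We denote a constrained maximizer by $(\tilde\beta,\tilde\tau^2)$.

As in Appendix~C of \citep{hs2025}, limits in $n$ are taken with $n_k=na_k$ and fixed positive proportions $a_1,\dots,a_K$, hence with $K$ fixed. Limits in $K$ keep $p$ fixed. Accordingly, $U=\chi^2_1+O_p(n^{-1/2}+K^{-2})$ means that, on a possibly enlarged probability space,
\[
U=Z_K+R_K+R_{n,K}.
\]
Here $Z_K\sim\chi^2_1$ and $R_K=O_p(K^{-2})$ do not depend on $n$, and $R_{n,K}=O_p(n^{-1/2})$ for each $K$. A version uniform over all $(n,K)$ is false under these hypotheses (Section~\ref{ap-6}).

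\subsection{Reduction to linear regression}

The residual sums of squares for the regression of $\theta$ on $X$ are
\[
Q_1=\min_\beta|\theta-X\beta|^2,\qquad Q_0=\min_{\beta_\ell=\beta_\ell^0}|\theta-X\beta|^2.
\]

\begin{lemma}
\label{lem-reduction}
As $n\to\infty$, we have $T=K\log(Q_0/Q_1)+O_p(n^{-1/2})$ and $(\tilde\beta,\log\tilde\tau^2)=O_p(1)$.
\end{lemma}

The leading term does not involve the outcome distribution, the link, or the relative study sizes.

\section{Profile likelihood inference with Bartlett-type divisors}
\label{sec-main}

\subsection{Chi-squared approximation for the simplified correction}

Let $F$ and $f$ be the distribution function and density of $\chi^2_1$, and let $\dtv$ be the total variation distance. Put
\[
\lambda=K-p-\tfrac12,\qquad S=\lambda\log(Q_0/Q_1).
\]

\begin{lemma}
\label{lem-beta}
For every $K>p$, we have $\dtv(S,\chi^2_1)\le1/(16\lambda^2)$. Moreover, there is a function $Z$ of $S$ with $Z\sim\chi^2_1$ and $E|S-Z|\le5/(16\lambda^2)$.
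\end{lemma}

The statistic of \citep{hs2025} is
\[
T_{SBC}=\frac{T}{1+2C_{SBC}},\qquad
C_{SBC}=\frac{\sum_kw_k^3}{(\sum_kw_k)(\sum_kw_k^2)},\qquad
w_k=\frac1{\sigma_k^2+\tilde\tau^2}.
\]
Of the within-study variances we use only that $\sigma_k^2=O_p(n^{-1})$, which holds for the usual large-sample variances and their plug-in estimates. We compare $T_{SBC}$ with
\[
T_*=\frac{T}{1+(p+\frac12)/K}.
\]

\begin{theorem}
\label{th-main}
Under the model of Section~\ref{sec-model}, the following statements hold.
\begin{enumerate}
\item[(i)] $T_{SBC}=\chi^2_1+O_p(n^{-1/2}+K^{-2})$.
\item[(ii)] For each $x>0$,
\[
\lim_{n\to\infty}P(T_{SBC}\le x)=F(x)-\frac{p-\frac32}{K}\,xf(x)+O(K^{-2}).
\]
\item[(iii)] $T_*=\chi^2_1+O_p(n^{-1/2}+K^{-2})$, with the additional properties
\[
E|R_K|=O(K^{-2}),\qquad \lim_{n\to\infty}\sup_x|P(T_*\le x)-F(x)|=O(K^{-2}).
\]
\end{enumerate}
\end{theorem}

Part (i) is \eqref{eq-claim2}. It says less than it may appear to. An $O_p$ statement ignores events of vanishing probability, and the proof of (i) applies equally to the uncorrected $T$. Coverage is governed by (ii) and (iii). Since $p$ is an integer, the $K^{-1}$ term in (ii) never vanishes, so \eqref{eq-claim2} is false if read as a bound on distribution functions. For large $K$, the limiting interval is conservative when $p=1$ and too short when $p\ge2$.

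\subsection{Comparison with the full Bartlett correction}

We recall Lawley's term in the presence of nuisance parameters \citep{lawley1956,cc1996}. Let indices run over the coordinates of $(\beta,\tau^2)$. Write $\kappa_{rs}=E[\partial_r\partial_s\log L]$, and similarly $\kappa_{rst}$ and $\kappa_{rstu}$. Superscripts in parentheses denote derivatives of these functions of the parameter, and $(\kappa^{rs})$ is the inverse of $(\kappa_{rs})$. Define
\begin{align}
\epsilon={}&\sum\kappa^{rs}\kappa^{tu}\Bigl(\tfrac14\kappa_{rstu}-\kappa_{rst}^{(u)}+\kappa_{rt}^{(su)}\Bigr)\nonumber\\
&-\sum\kappa^{rs}\kappa^{tu}\kappa^{vw}\Bigl(\tfrac16\kappa_{rtv}\kappa_{suw}+\tfrac14\kappa_{rtu}\kappa_{svw}
-\kappa_{rtv}\kappa_{sw}^{(u)}-\kappa_{rtu}\kappa_{sw}^{(v)}
+\kappa_{rt}^{(v)}\kappa_{sw}^{(u)}+\kappa_{rt}^{(u)}\kappa_{sw}^{(v)}\Bigr).
\label{eq-lawley}
\end{align}
Let $\epsilon_0$ be the same expression for the model with $\beta_\ell$ fixed. The full correction is $T_{BC}=T/(1+2C_{BC})$, where $2C_{BC}=\epsilon-\epsilon_0$ is evaluated at the true parameter or at $(\tilde\beta,\tilde\tau^2)$.

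These expectations average over extreme study effects, about which the data may carry little information. For the next theorem only, we assume that there are $c,C>0$ with
\begin{equation}
\min\{|\gamma'(t)|,\ b''(\gamma(t))\}\ge ce^{-C|t|}\qquad(t\in\R).
\label{eq-tail}
\end{equation}
This holds for all four models used in \citep{hs2025}: normal with identity link, binomial with logit link, and Poisson and gamma with log link.

\begin{theorem}
\label{th-bc}
Under \eqref{eq-tail}, we have $2C_{BC}=(p+\frac12)/K+O_p(n^{-1/2})$. Consequently,
\[
T_*=T_{BC}+O_p(n^{-1/2})=\chi^2_1+O_p(n^{-1/2}+K^{-2}),
\]
whereas $T_{SBC}-T_{BC}$ converges in probability to an almost surely nonzero limit as $n\to\infty$.
\end{theorem}

Thus the chain asserted in \citep{hs2025} holds for $T_*$, and \eqref{eq-claim1} fails. The formula printed there for the Bartlett term differs from \eqref{eq-lawley}. It is the one-parameter expression
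\[
C_P=\frac1{2K}\left\{l_2^{-2}\left(\tfrac14l_4-l_{31}+l_{22}\right)-l_2^{-3}\left(\tfrac5{12}l_3^2-2l_3l_{21}+2l_{21}^2\right)\right\},
\]
where $l_r$ is the expected $r$th derivative of the profile log-likelihood $l(\beta_\ell)$, and $l_{rs}$ is the $s$th derivative of $l_r$. This definition does not rescue \eqref{eq-claim1}.

\begin{prop}
\label{prop-printed}
Consider $K\ge5$ equally sized studies with $Y_{ki}\mid\theta\sim N(\theta_k,1)$ and an intercept only. Then $C_{SBC}=1/K$, while $C_P\to3/\{4K(K+2)\}$ as $n\to\infty$. If $\tilde\tau^2$ is held fixed during differentiation, then $C_P=0$. In either case \eqref{eq-claim1} fails with $C_P$ in place of $C_{BC}$. It also fails if the prefactor $1/(2K)$ is changed to $1/2$.
\end{prop}

\section{Numerical illustration}
\label{sec-num}

By Lemma~\ref{lem-reduction}, $P(T\le x)\to P\{t_{K-p}^2\le(K-p)(e^{x/K}-1)\}$, where $t_{K-p}$ has Student's distribution. Table~\ref{tab-cov} evaluates this limit for five studies. The last column uses the classical multiplier $\lambda/K$, which agrees with that of $T_*$ up to $O(K^{-2})$.

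\begin{table}[ht]
\centering
\begin{tabular}{|c|cccc|}
\hline
$p$ & $T$ & $T_{SBC}$ & $T_*$ & $\lambda T/K$\\
\hline
1 & 0.902 & 0.950 & 0.941 & 0.952\\
2 & 0.841 & 0.905 & 0.916 & 0.955\\
3 & 0.732 & 0.812 & 0.854 & 0.961\\
\hline
\end{tabular}
\caption{Coverage of nominal 95\% intervals for $K=5$ in the limit $n\to\infty$.}
\label{tab-cov}
\end{table}

For $p=1$, the simplified correction happens to be almost exact at this $K$ and level, in line with the intercept-only simulations of \citep{hs2025}. Its coverage falls once covariates are added. The statistic $\lambda T/K$ stays near the nominal level, and by Lemma~\ref{lem-beta} its limiting coverage error never exceeds $1/(16\lambda^2)$.

\section{Conclusion}
\label{sec-concl}

The chi-squared approximation of Hanada and Sugimoto follows from one uniform likelihood estimate and one density comparison. Their claimed agreement with the full Bartlett correction is false, and it is recovered under \eqref{eq-tail} by using the divisor $1+(p+\frac12)/K$. The constants in our $O_p(n^{-1/2})$ terms may depend on $K$ and on the design. The results therefore describe meta-analyses of large studies, and give no coverage guarantee when the individual studies are small.

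\appendix
\section*{Appendix}

Appendix~A proves the chi-squared approximation. Appendix~B treats the full Bartlett correction and the asymptotic regime, and is not needed for Theorem~\ref{th-main}. The positive constants $c$ and $C$ may change from line to line.

\section{Proofs for the chi-squared approximation}

\subsection{Proof of Lemma~\ref{lem-reduction}}
\label{ap-1}

\begin{proof}
A bound in probability that holds conditionally on almost every $\theta$ also holds unconditionally, by Fatou's lemma. So fix $\theta$ with $\delta=\frac12\sqrt{Q_1}>0$. By Chebyshev's inequality, the event $\max_k|\bar y_k-\mu_k|\le An^{-1/2}$ has probability $1-O(A^{-2})$, uniformly in $n$. We work on this event with $n$ large. Constants may depend on $\theta$, $A$, and the design.

Let $h(u)=\sum_kh_k(u_k)$ be the conditional log-likelihood at $\theta+u$ minus its value at $\theta$. With $\Delta=\gamma(\theta_k+t)-\eta_k$,
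\[
h_k(t)=m_k\bigl[(\bar y_k-\mu_k)\Delta-\{b(\eta_k+\Delta)-b(\eta_k)-b'(\eta_k)\Delta\}\bigr].
\]
For $|t|\le\delta$, we have $c|t|\le|\Delta|\le C|t|$, so the term in braces lies between $ct^2$ and $Ct^2$. The linear term satisfies $m_k|(\bar y_k-\mu_k)\Delta|\le C\sqrt n\,|t|$. Hence
\[
-C-Cnt^2\le h_k(t)\le C-cnt^2\qquad(|t|\le\delta).
\]
In particular, $h_k(\pm\delta)<0=h_k(0)$. Since $h_k$ is concave in $\Delta$ and $\Delta$ is monotone in $t$, the function $h_k$ keeps decreasing as $t$ moves outward from $\pm\delta$. Therefore
\begin{equation}
h(u)\le C-cn\min(|u|^2,\delta^2)\quad(u\in\R^K),\qquad
J:=\int_{|u|\le\delta}e^{h(u)}\,du\ge cn^{-K/2}.
\label{eq-h}
\end{equation}

Let $G_{\beta,\tau}$ be the density of $N(X\beta,\tau^2I_K)$. On the ball $|z-\theta|\le\delta$, we have $r:=|z-X\beta|\ge\delta$ for every $\beta$. Since $s^{K+2}e^{-s^2/2}$ is bounded,
\[
|\nabla G_{\beta,\tau}(z)|=(2\pi)^{-K/2}\,r^{-K-1}(r/\tau)^{K+2}e^{-r^2/(2\tau^2)}\le C
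\]
on this ball, for all $\beta$ and all $\tau>0$. When $\tau=0$ the ball has no mass, and we set $G_{\beta,0}=0$ there.

Normalize the likelihood as $L=J^{-1}E_\Theta e^{h(\Theta-\theta)}$, which leaves $T$ unchanged. Splitting the expectation at $|\Theta-\theta|=\delta$ and using \eqref{eq-h} gives
\begin{equation}
\sup_{\beta,\ \tau\ge0}|L(\beta,\tau^2)-G_{\beta,\tau}(\theta)|
\le Cn^{K/2}\left(\int_{\R^K}|u|e^{-cn|u|^2}\,du+e^{-cn\delta^2}\right)\le Cn^{-1/2}.
\label{eq-uniform}
\end{equation}
The unconstrained and constrained maxima of $G_{\beta,\tau}(\theta)$ are $(2\pi eQ_j/K)^{-K/2}$ for $j=1$ and $j=0$, respectively. By \eqref{eq-uniform}, the two suprema of $L$ are within $Cn^{-1/2}$ of these positive numbers. Taking logarithms proves the first assertion.

Finally, $G_{\beta,\tau}(\theta)\to0$ as $|\beta|+|\log\tau|\to\infty$. The set on which it is at least half its constrained maximum is thus compact in $\R^p\times(0,\infty)$. By \eqref{eq-uniform} and continuity, the constrained maximizers of $L$ exist and lie in this set for large $n$.
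\end{proof}

\subsection{Proof of Lemma~\ref{lem-beta}}

\begin{proof}
By orthogonal projection, $Q_1/\tau^2$ and $(Q_0-Q_1)/\tau^2$ are independent $\chi^2_{K-p}$ and $\chi^2_1$ variables. Thus $Q_1/Q_0\sim\mathrm{Beta}(\frac{K-p}2,\frac12)$, and $\log(Q_0/Q_1)$ has density proportional to
\[
e^{-(K-p)u/2}(1-e^{-u})^{-1/2}=e^{-\lambda u/2}\{2\sinh(u/2)\}^{-1/2}.
\]
Consequently, $S$ has density
\[
f_S=\frac{f\psi}{\int f\psi},\qquad \psi(s)=\left\{\frac{s/(2\lambda)}{\sinh(s/(2\lambda))}\right\}^{1/2}.
\]
The power series of $\sinh(x)/x$ shows that it is increasing for $x>0$ and lies between $1$ and $e^{x^2/6}$. So $\psi$ is decreasing and $1-s^2/(48\lambda^2)\le\psi(s)\le1$. In particular $f_S\ge f\psi$, and
\begin{equation}
f(s)-f_S(s)\le\frac{s^2f(s)}{48\lambda^2}.
\label{eq-density}
\end{equation}
Since $\int s^2f=3$, we obtain $\dtv(S,\chi_1^2)=\int(f-f_S)_+\le1/(16\lambda^2)$.

Because $f_S/f$ is decreasing, the distribution function $F_S$ of $S$ satisfies $F_S\ge F$. Thus $Z=F^{-1}(F_S(S))$ is a $\chi^2_1$ variable with $Z\ge S$. By \eqref{eq-density} and $\int s^3f=15$, we get $E|S-Z|=\int s(f-f_S)\le5/(16\lambda^2)$.
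\end{proof}

\subsection{Proof of Theorem~\ref{th-main}}
\label{ap-3}

\begin{proof}
By Lemma~\ref{lem-reduction}, $w_k=\tilde\tau^{-2}\{1+O_p(n^{-1})\}$, so $C_{SBC}=1/K+O_p(n^{-1})$. The same lemma then gives
\begin{align*}
T_{SBC}&=\rho S+O_p(n^{-1/2}),&\rho&=\frac{K^2}{\lambda(K+2)}=1+\frac{p-\frac32}{K}+O(K^{-2}),\\
T_*&=\rho_*S+O_p(n^{-1/2}),&\rho_*&=\frac{K^2}{K^2-(p+\frac12)^2}=1+O(K^{-2}).
\end{align*}

(i) As $K\to\infty$, Lemma~\ref{lem-beta} and Scheff\'e's lemma give
\[
\dtv(\rho S,\chi^2_1)\le\dtv(S,\chi^2_1)+\dtv(\rho\chi^2_1,\chi^2_1)\to0.
\]
A maximal coupling provides $Z_K\sim\chi^2_1$ with $P(\rho S\ne Z_K)\to0$. The remainder $R_K=\rho S-Z_K$ is zero with probability tending to one, so it is $O_p(K^{-2})$.

(ii) The limit equals $F_S(x/\rho)$, which is $F(x/\rho)+O(K^{-2})$ by Lemma~\ref{lem-beta}. Taylor expansion of $F$ at $x$ gives the formula.

(iii) Take $Z_K=Z$ from Lemma~\ref{lem-beta}. Then $E|\rho_*S-Z|\le\rho_*E|S-Z|+|\rho_*-1|=O(K^{-2})$. The distribution function of $T_*$ converges uniformly to the continuous function $F_S(x/\rho_*)$, and
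\[
|F_S(x/\rho_*)-F(x)|\le\frac1{16\lambda^2}+|\log\rho_*|\,\sup_{s>0}sf(s)=O(K^{-2}).\qedhere
\]
\end{proof}

\section{Proofs for the full correction and counterexamples}

\subsection{Proof of Theorem~\ref{th-bc}}

\begin{proof}
We show that \eqref{eq-lawley} is within $O(n^{-1/2})$ of its value for the regression in which $\theta$ is observed, and then compute that value. All bounds are uniform for $(\beta,\tau^2)$ in compact subsets of $\R^p\times(0,\infty)$. By Lemma~\ref{lem-reduction}, they may therefore be evaluated at $(\tilde\beta,\tilde\tau^2)$.

\emph{Step 1: recovering a study effect.}
Replacing $Y$ by $-Y$ if necessary, assume that $\gamma$ is increasing. Let $\check\theta_k$ be the point $t\in[-n,n]$ at which $b'(\gamma(t))$ is closest to $\bar y_k$. Suppose that $|\theta_k|\le n$ and $0<t\le1$, and put $\Delta=\gamma(\theta_k+t)-\eta_k$. If $\check\theta_k\ge\theta_k+t$, then $\bar y_k\ge b'(\eta_k+\Delta)$. Markov's inequality for $e^{m_k\Delta\bar y_k}$ and \eqref{eq-tail} give
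\[
P(\check\theta_k\ge\theta_k+t\mid\theta_k)
\le\exp\left\{-m_k\int_0^\Delta s\,b''(\eta_k+s)\,ds\right\}
\le\exp\{-cnt^2e^{-C|\theta_k|}\}.
\]
The lower tail is treated in the same way. Write $D=|\check\theta_k-\theta_k|$. Using $e^{-x}\le j!\,x^{-j}$ and averaging over the normal variable $\theta_k$, we get $P(D\ge t,\ |\theta_k|\le n)\le C_j(nt^2)^{-j}$ for every $j$. Also $D\le2\max(n,|\theta_k|)$. For each integer $r\ge1$, the choice $j=2r$ yields
\[
ED^r\le\int_0^1rt^{r-1}\min\{1,C_j(nt^2)^{-j}\}\,dt+(2n)^rC_jn^{-j}+E\bigl[|2\theta_k|^r;\,|\theta_k|>n\bigr]=O(n^{-r/2}).
\]
Conditional expectation is a contraction in $L^4$. Hence, for any polynomial $H$, the mean value theorem and H\"older's inequality give
\begin{equation}
\|E[H(\theta_k)\mid Y]-H(\theta_k)\|_4\le2\|H(\check\theta_k)-H(\theta_k)\|_4=O(n^{-1/2}).
\label{eq-poly}
\end{equation}

\emph{Step 2: comparing the two models.}
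Let $\phi_k$ be the normal density of $\theta_k$, and let $L_k=\int p_k(y\mid t)\phi_k(t)\,dt$ be the marginal density of the data in study $k$. For a parameter derivative $\partial^\alpha$, the ratio $H_\alpha=\partial^\alpha\phi_k/\phi_k$ is a polynomial in $t$. Differentiation under the integral gives the usual missing-data identity \citep{louis1982},
\[
\partial^\alpha L_k/L_k=E[H_\alpha(\theta_k)\mid Y].
\]
By the chain and product rules, each $\kappa$ with lower indices in \eqref{eq-lawley} is a sum over $k$ of fixed linear combinations of terms
\[
E\prod_{j=1}^q\frac{\partial^{\alpha_j}L_k}{L_k}=E\prod_{j=1}^qE[H_{\alpha_j}(\theta_k)\mid Y],\qquad q\le4.
\]
Differentiation under the outer expectation is justified by Jensen's inequality: $L_k$ times any such product is locally dominated by the integrable function $C\int p_k(y\mid t)e^{-ct^2}dt$.

When $\theta$ is observed, the same combinations apply to $E\prod_jH_{\alpha_j}(\theta_k)$. By \eqref{eq-poly} and H\"older's inequality, corresponding terms differ by $O(n^{-1/2})$. The regression has nonsingular information, so the same bound holds for $\kappa^{rs}$, and hence for $\epsilon$ and $\epsilon_0$.

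\emph{Step 3: the regression value.}
Expression \eqref{eq-lawley} is invariant under linear changes of parameters, so take $X^TX=I_p$ and $\tau^2=1$. Use the index $0$ for $\tau^2$ and $i$ for $\beta_i$. Up to symmetry, the nonzero entries are
\begin{gather*}
\kappa_{ii}=-1,\qquad \kappa_{ii0}=\kappa_{ii}^{(0)}=1,\qquad \kappa_{ii00}=\kappa_{ii0}^{(0)}=\kappa_{ii}^{(00)}=-2,\\
\kappa_{00}=-K/2,\quad \kappa_{000}=2K,\quad \kappa_{00}^{(0)}=K,\quad
\kappa_{0000}=-9K,\quad \kappa_{000}^{(0)}=-6K,\quad \kappa_{00}^{(00)}=-3K.
\end{gather*}
The two sums in \eqref{eq-lawley} equal $(2p+3)/K$ and $(\frac83+p-\frac12p^2)/K$. Thus $\epsilon=(\frac12p^2+p+\frac13)/K$. Replacing $p$ by $p-1$ gives $\epsilon_0$, and $\epsilon-\epsilon_0=(p+\frac12)/K$.

This proves the formula for $C_{BC}$. Since $T=O_p(1)$, it follows that $T_*=T_{BC}+O_p(n^{-1/2})$, and Theorem~\ref{th-main}(iii) completes the chain. Finally, $T_{SBC}-T_{BC}\to(\rho-\rho_*)S$ in probability. Here $S>0$ almost surely, and $\rho\ne\rho_*$ because $p+\frac12\ne2$.
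\end{proof}

\subsection{Proof of Proposition~\ref{prop-printed}}

\begin{proof}
The study means are independent $N(\beta^0,\omega)$ variables, with $\omega=\tau^2+\sigma^2$ and $\sigma^2=K/n$. The weights are equal, so $C_{SBC}=1/K$. Translation invariance gives $l_{rs}=0$, and reflection symmetry gives $l_3=0$. Thus $C_P=l_4/(8Kl_2^2)$. If $\tilde\tau^2$ is held fixed, then $l$ is quadratic and $C_P=0$.

Otherwise, put $s=s(\beta)=K^{-1}\sum_k(\bar y_k-\beta)^2$, so that $\sigma^2+\tilde\tau^2=\max(s,\sigma^2)$. Let $\bar y$ be the grand mean, and write $z=\beta-\bar y+i\sqrt{s(\bar y)}=\sqrt s\,e^{i\alpha}$. Where $s>\sigma^2$, we have $l=-K\,\mathrm{Re}\log z+\text{const}$, so
\[
l''=Ks^{-1}\cos2\alpha,\qquad l^{(4)}=6Ks^{-2}\cos4\alpha.
\]
Where $s<\sigma^2$, we have $|l''|=K/\sigma^2\le K/s$ and $l^{(4)}=0$.

At $\beta=\beta^0$, the variable $Ks/\omega\sim\chi^2_K$ is independent of $\cos^2\alpha\sim\mathrm{Beta}(\frac12,\frac{K-1}2)$. Hence
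\begin{align*}
Es^{-1}&=\frac{K}{(K-2)\omega},& E\cos2\alpha&=-\frac{K-2}{K},\\
Es^{-2}&=\frac{K^2}{(K-2)(K-4)\omega^2},& E\cos4\alpha&=\frac{(K-2)(K-4)}{K(K+2)}.
\end{align*}
As $\sigma^2/\omega\to0$, dominated convergence gives $\omega l_2\to-K$ and $\omega^2l_4\to6K^2/(K+2)$. Therefore $C_P\to3/\{4K(K+2)\}$. By Lemma~\ref{lem-reduction}, the limit is the same if $\tilde\tau^2$ is substituted for $\tau^2$.

With prefactor $1/2$, the limit becomes $3/\{4(K+2)\}$. All these values are smaller than $1/K$. In each case, Lemma~\ref{lem-reduction} shows that the difference of the two corrected statistics converges in probability to a nonzero multiple of $S$.
\end{proof}

\subsection{Failure of uniformity in $(n,K)$}
\label{ap-6}

Take Bernoulli outcomes with logit link, an intercept $\beta^0>0$, and $n_k=1$, so that $n=K$. The likelihood depends on the parameters only through the marginal success probability. At $\beta=\beta^0$, symmetry of $V_1$ shows that this probability is
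\[
\frac12+\frac12E\left[\frac{\sinh\beta^0}{\cosh\beta^0+\cosh V_1}\right],
\]
which is continuous and strictly decreasing in $\tau$. Since the true $\tau$ is positive, the true probability is interior to the range allowed by the constraint. With probability tending to one as $K\to\infty$, the sample proportion lies in this range, and then $T=0$. So no rescaling of $T$ converges to $\chi^2_1$ along this sequence, although $n^{-1/2}+K^{-2}\to0$.

\end{document}
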